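# NON-CONVERGENT ANCHORS IN AN INERTIAL FORWARD-BACKWARD SPLITTING METHOD FOR ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial forward-backward method of Abass, Izuchukwu, Mewomo and Dong is driven by a sequence of anchors, which they assume to converge. We study the method without this assumption, in uniformly convex and uniformly smooth Banach spaces and under parameter conditions implied by theirs. For relatively compact anchors, the asymptotic behaviour of the iterates depends on the operators only through the solution set. In this case the iterates converge strongly to $p$ if and only if the sunny nonexpansive retractions of the local means of the anchors do. For bounded anchors and weights $\alpha_n$ whose reciprocals have bounded increments, it suffices that the means over blocks of length $o(\alpha_n^{-1/2})$ converge. This length is sharp, already in Hilbert space. We give applications to variational inequalities, convex minimization and ergodic anchors.

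**Key Words and Phrases:** Accretive operator, forward-backward splitting, Halpern iteration, moving anchor, sunny nonexpansive retraction, averaging.

**2020 Mathematics Subject Classification:** 47H06, 47H09, 47J25, 47J26.

## 1. Introduction

Throughout, $E$ is a real Banach space, both uniformly convex and uniformly smooth. Given an m-accretive operator $B:E\to2^E$ and an accretive mapping $A:E\to E$, consider the inclusion
$$0\in Ax+Bx. \tag{1.1}$$
We assume that its solution set $\Theta$ is nonempty, and denote by $P$ the sunny nonexpansive retraction of $E$ onto $\Theta$. Abass, Izuchukwu, Mewomo and Dong [1] proposed the iteration
$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)u_n+\alpha_na_n,\\ z_n=(1-\lambda_n)y_n+\lambda_nJ^B_{\mu_n}(I-\mu_nA)y_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nz_n,\end{cases}\qquad n\ge1. \tag{1.2}$$
Its distinctive feature is that the *anchors* $a_n=f(v_n)$ come from an external sequence $\{v_n\}$ through a contraction $f$. Their theorem states that $x_n\to Pf(v)$ if $v_n\to v$. We ask which anchor sequences make (1.2) converge, and what the method does with the others. Every sequence can be written as $f(v_n)$, so we work directly with $\{a_n\}$.

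Constant anchors go back to Halpern [12]. They were treated for averaged mappings in [8, 19], and for forward-backward methods in Banach spaces in [9, 15]. An anchor $a_n$ can be read as a constant anchor $\bar a$ with an error $e_n=\alpha_n(a_n-\bar a)$. The usual conditions on errors are $\|e_n\|=o(\alpha_n)$ and $\sum\|e_n\|<\infty$ (see [15, 21]). Both force $\|a_n-\bar a\|$ to vanish on average. Random errors in fixed point iterations are studied under moment or martingale hypotheses in [6, 10, 17].

**Remark 1.1.** The deterministic conditions just described do not cover even an anchor that alternates between two points. We know of no necessary and sufficient condition on the anchors. The averaging method of stochastic approximation [13, 20] does not apply directly, because the forward-backward steps in (1.2) are not of size $\alpha_n$. The iterates can move much faster than the anchors pull them, and Theorem 3.9 shows that this can destroy averaging.

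Our contribution has two parts, both under conditions (C1)–(C4) of Section 2. Put $\tau_1=0$, $\tau_{n+1}=\tau_n+\alpha_n$, and $a(s)=a_n$ for $\tau_n\le s<\tau_{n+1}$. The *local means* of the anchors are
$$m_n^\delta=\frac1\delta\int_{\tau_n}^{\tau_n+\delta}a(s)\,ds,\qquad\delta>0. \tag{1.3}$$

First, let $\{a_n\}$ be relatively compact, which in finite dimensions just means bounded. We prove that $\{x_n\}$ is relatively compact and asymptotic to the sequence
$$\xi_{n+1}=P\big((1-\alpha_n)\xi_n+\alpha_na_n\big). \tag{1.4}$$
We also prove that, for each individual problem (1.1),
$$x_n\to p\quad\Longleftrightarrow\quad Pm_n^\delta\to p\ \text{ for every }\delta>0 .$$
In particular, for $\alpha_n=1/(n+1)$, the relatively compact anchor sequences that work for all problems are exactly the Cesàro convergent ones.

Second, let $\{a_n\}$ be only bounded, and let $1/\alpha_n$ have bounded increments. Cesàro convergence no longer suffices. Convergence of the means over consecutive blocks of length $o(\alpha_n^{-1/2})$ does suffice, and $o$ cannot be replaced by $O$. For convex minimization in Hilbert space this obstruction disappears (Theorem 4.2).

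Several ideas are borrowed. Local means are used by Kushner and Clark [13]. The proof of Theorem 3.4 adapts Bénilan's comparison argument [4] and Moreau's catching-up scheme [16]; see [5] for related compactness results on accretive evolution equations. Lemma 2.5 carries the $O(n^{-1/2})$ estimate of [2, 11] over to variable step sizes, and the use of a random walk comes from those papers. The main new step is Lemma 3.3, which requires no weak continuity of the duality mapping.

## 2. Preliminaries

Let $j$ be the normalized duality mapping. By uniform smoothness, for each ball there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $x$ and $x+h$ in the ball,
$$\|j(x+h)-j(x)\|\le\omega(\|h\|),\qquad \big|\|x+h\|^2-\|x\|^2-2\langle h,j(x)\rangle\big|\le2\|h\|\,\omega(\|h\|). \tag{2.1}$$

The following conditions are in force throughout.

- **(C1)** $I-\bar\mu A$ is nonexpansive and $0<\underline\mu\le\mu_n\le\bar\mu$.
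- **(C2)** The numbers $t_n:=\beta_n\lambda_n$ satisfy $0<\underline t\le t_n\le\bar t<1$.
- **(C3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C4)** $\theta_n\ge0$, and either $\sum\theta_n\|x_n-x_{n-1}\|<\infty$ or $\theta_n/\alpha_n\to0$.

In [1], $A$ is $\rho$-inverse strongly accretive and $\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2$. Then $I-\bar\mu A$ is nonexpansive for $\bar\mu=2\rho/c$, so the hypotheses of [1, Theorem 3.2] imply (C1)–(C4). A nonexpansive mapping $U$ is covered by taking $A=I-U$, $B=0$ and $\mu_n=1$.

With $J_\mu^B=(I+\mu B)^{-1}$, write
$$K_\mu=J^B_\mu(I-\mu A),\qquad S_n=(1-t_n)I+t_nK_{\mu_n},\qquad T=K_{\underline\mu}.$$
For $0<\mu\le\bar\mu$ these mappings are nonexpansive and have fixed point set $\Theta$. Hence $\Theta$ is closed and convex. Note that $x_{n+1}=S_ny_n$.

For a sequence $\{g_n\}$ of vectors or scalars, define the *weighted means*
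$$\mathcal M_1(g)=0,\qquad \mathcal M_{n+1}(g)=(1-\alpha_n)\mathcal M_n(g)+\alpha_ng_n.$$
If $\alpha_n=1/(n+1)$, then $\mathcal M_{n+1}(g)=(g_1+\dots+g_n)/(n+1)$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** [7, 18] *For $y\in E$ and $s\in(0,1)$, let $y_s=sy+(1-s)Ty_s$. Then $y_s\to Py$ as $s\to0$. Moreover, for $p\in\Theta$,*
$$p=Py\iff\langle y-p,j(z-p)\rangle\le0\quad\text{for all }z\in\Theta. \tag{2.2}$$

**Lemma 2.2.** [21] *Let $e_n\ge0$ and $e_{n+1}\le(1-\gamma_n)e_n+\gamma_nr_n+\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup r_n\le0$, $\delta_n\ge0$ and $\sum\delta_n<\infty$. Then $e_n\to0$.*

**Lemma 2.3.** *For $0<\lambda\le\mu\le\bar\mu$ and $x,y\in E$,*
$$\|K_\mu x-K_\lambda y\|\le\frac\lambda\mu\|x-y\|+\Big(1-\frac\lambda\mu\Big)\|K_\mu x-y\|. \tag{2.3}$$
*In particular, $\|x-K_\lambda x\|\le2\|x-K_\mu x\|$, as in [15].*

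*Proof.* Put $r=\lambda/\mu$. The resolvent identity gives
$$K_\mu x=J^B_\lambda\big(r(I-\mu A)x+(1-r)K_\mu x\big),$$
while $K_\lambda y=J^B_\lambda\big(r(I-\mu A)y+(1-r)y\big)$. Since $J^B_\lambda$ and $I-\mu A$ are nonexpansive, (2.3) follows. For the last claim take $y=x$. ∎

The next lemma uses a ball-intersection argument of a kind familiar in the theory of nonexpansive retracts (cf. [7]).

**Lemma 2.4.** *Let $Y$ be the closed linear span of $\Theta-\Theta$, and let*
$$Z=\{g\in E:\langle g,j(z-z')\rangle=0\text{ for all }z,z'\in\Theta\}.$$
*Then $E=Y+Z$.*

*Proof.* Fix $g\in E$, and let $y_1,\dots,y_m\in\operatorname{span}(\Theta-\Theta)$. Since $\Theta-\Theta$ is convex and symmetric, $y_i=r(z_i-z_i')$ with $z_i,z_i'\in\Theta$ and a common $r>0$. Put $p=\frac1m\sum z_i'$ and $s=1/(rm)$. Then $p+sy_i\in\Theta$ for every $i$. As $P$ is nonexpansive, the vector $y'=(P(p+sg)-p)/s\in Y$ satisfies $\|y'-y_i\|\le\|g-y_i\|$ for every $i$.

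Closed balls of $Y$ are weakly compact. Hence there is $y^*\in Y$ with $\|y^*-y\|\le\|g-y\|$ for all $y\in\operatorname{span}(\Theta-\Theta)$, and by continuity for all $y\in Y$. Replacing $y$ by $y^*-y/s$, we get $\|y\|\le\|y+s(g-y^*)\|$ for all $y\in Y$ and all real $s$. Differentiating the square at $s=0$ gives $\langle g-y^*,j(y)\rangle=0$. Thus $g-y^*\in Z$. ∎

**Lemma 2.5.** *There is a constant $C_0$, depending only on $\underline t,\bar t,\underline\mu,\bar\mu$, with the following property. If $q_{i+1}=S_iq_i$ for $i\ge m$, then*
$$\|q_{m+N}-K_{\mu_{m+N}}q_{m+N}\|\le C_0\|q_m-z\|\,N^{-1/2}\qquad(N\ge1,\ z\in\Theta).$$

*Proof.* Shift the indices so that $m=0$. Put $\pi_{2i}=q_i$ and $\pi_{2i+1}=K_{\mu_i}q_i$. All these points lie within distance $\|q_0-z\|$ of $z$.

Define a Markov chain on pairs of integers $r>s$, with an absorbing state $\dagger$, by the following moves.

(a) If the pair has an even entry, let $2i$ be the largest one. Replace it by $2i-1$ with probability $t_{i-1}$, and by $2i-2$ otherwise.

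(b) If both entries are odd, label them $2i+1$ and $2l+1$ so that $\mu_l\le\mu_i$. Replace $2l+1$ by $2l$, and with probability $\mu_l/\mu_i$ also replace $2i+1$ by $2i$.

After each move, the pair is put in decreasing order, or is replaced by $\dagger$ if its entries coincide. Start at $(2N+1,2N)$. The smaller entry drops by at most $2$ per move, so $N$ moves are defined. By convexity of the norm and (2.3), the process $\|\pi_r-\pi_s\|$, set equal to $0$ at $\dagger$, is a submartingale. Therefore
$$\|q_N-K_{\mu_N}q_N\|\le2\|q_0-z\|\;\mathbb P(\text{no absorption in }N\text{ moves}). \tag{2.4}$$

To estimate this probability, define heights by $h_0=0$, $h_{2i+1}=h_{2i}+\mu_i$ and $h_{2i+2}=h_{2i}+t_i\mu_i$. With $c=2\bar\mu/\underline t$, put
$$W(r,s)=c+h_r-h_s,\qquad W(\dagger)=0.$$
Since $h_r-h_s\ge-\bar\mu$ for $r>s$, we have $W\ge0$.

Move (a) preserves the expected height of the moved entry. Move (b) lowers both expected heights by $\mu_l$. So $W$ is preserved in the mean unless absorption or reordering is possible. This happens only when $r=2i$ and $s\in\{2i-2,2i-1\}$. Write $t=t_{i-1}$ and $\mu=\mu_{i-1}$. In both cases the next value of $W$ is $0$ or $c+\mu$.

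- If $s=2i-2$, then $W=c+t\mu$, and the next value has mean $t(c+\mu)\le W$.
- If $s=2i-1$, then $W=c-(1-t)\mu$, and the next value has mean $(1-t)(c+\mu)\le W$, because $tc\ge2\mu$.

Thus $W$ is a nonnegative supermartingale. It starts at $W_0\le2c$ and increases by at most $c$ per move. In each move of type (a), its conditional variance is at least $v=\underline t(1-\bar t)\underline\mu^2$.

We finish with a standard stopping argument (cf. [14, Chapter 17]). Put $R=3c\sqrt N$. Stop at absorption, when $W\ge R$, or after $N$ moves, whichever comes first. The probability of stopping with $W\ge R$ is at most $2c/R$. Let $\nu$ be the number of moves of type (a) made.

The stopped process stays in $[0,2R]$, where $\psi(w)=w(4R-w)$ is nonnegative and increasing. Since $\mathbb E\psi(X)=\psi(\mathbb EX)-\operatorname{Var}X$, we obtain $v\,\mathbb E\nu\le\psi(W_0)\le8cR$. The first move has type (a), and so does every move following one of type (b). Hence $\nu\ge N/2$ if all $N$ moves are made. The probability in (2.4) is therefore at most
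$$\frac{2c}R+\frac{16cR}{vN}=\Big(\frac23+\frac{48c^2}v\Big)N^{-1/2}.\qquad∎$$

## 3. Main results

**Lemma 3.1.** *Let $\{x_n\}$ be generated by (1.2) with $\sup_n\mathcal M_n(\|a\|)<\infty$, which holds in particular for bounded anchors. Then $\{x_n\}$ is bounded, and $\|x_n-\hat x_n\|\to0$ for every sequence satisfying*
$$\hat x_{n+1}=S_n\big((1-\alpha_n)\hat x_n+\alpha_na_n\big). \tag{3.1}$$
*If $\{x_n'\}$ is generated with the same $S_n,\alpha_n$ from another such anchor sequence $\{a_n'\}$, then*
$$\limsup\|x_n-x_n'\|\le\limsup\mathcal M_n(\|a-a'\|). \tag{3.2}$$

*Proof.* For two sequences of the form (3.1), induction gives
$$\|\hat x_n-\hat x_n'\|\le\|\hat x_1-\hat x_1'\|\prod_{i<n}(1-\alpha_i)+\mathcal M_n(\|a-a'\|).$$
Taking $a_n'=\hat x_n'=z\in\Theta$ shows that $\{\hat x_n\}$ is bounded. It remains to prove that $e_n=\|x_n-\hat x_n\|\to0$. We have
$$e_{n+1}\le(1-\alpha_n)e_n+\theta_n\|x_n-x_{n-1}\|.$$
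Under the first alternative in (C4), Lemma 2.2 applies at once.

Under the second, note that $\|x_n-x_{n-1}\|\le3R_n$, where $R_n=\max\{e_n,e_{n-1},2\sup_i\|\hat x_i\|\}$. Once $3\theta_n\le\alpha_n$, we get $R_{n+1}\le R_n$. Thus $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, and Lemma 2.2 applies again. ∎

By this lemma, we may and do take $\theta_n=0$ in the proofs of all convergence statements below.

Call a bounded sequence $\{x_n\}$ *admissible* for $\{a_n\}$ if
$$\|x_{n+1}-z\|\le\|(1-\alpha_n)x_n+\alpha_na_n-z\|\qquad(z\in\Theta,\ n\ge1), \tag{3.3}$$
$$\limsup_{n\to\infty}\,\langle y-Py,j(x_n-Py)\rangle\le0\qquad(y\in E). \tag{3.4}$$
For bounded anchors, the sequence (1.4) is admissible, by (2.2) and the nonexpansiveness of $P$.

**Lemma 3.2.** *Let $\{a_n\}$ be bounded and $\theta_n=0$. Then $x_n-Tx_n\to0$ and $\{x_n\}$ is admissible. Moreover, there is $C$ such that, for all $1\le M<n$ and $L\ge1$,*
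$$\max_{0\le l\le L}\|x_{n+l}-x_n\|\le C\Big(\frac L{\sqrt M}+\sum_{i=n-M}^{n+L}\alpha_i\Big). \tag{3.5}$$

*Proof.* Put $q_{n-M}=x_{n-M}$ and $q_{i+1}=S_iq_i$. Then $\|x_i-q_i\|\le C\sum_{l=n-M}^{i-1}\alpha_l$. For $i\ge n$, Lemma 2.5 gives
$$\|q_{i+1}-q_i\|\le\|q_i-K_{\mu_i}q_i\|\le CM^{-1/2}.$$
This proves (3.5). Together with Lemma 2.3, it also yields
$$\|x_n-Tx_n\|\le C\Big(M^{-1/2}+\sum_{i=n-M}^n\alpha_i\Big).$$
Letting $n\to\infty$ and then $M\to\infty$, we get $x_n-Tx_n\to0$.

Inequality (3.3) is clear. For (3.4), take $y_s$ from Lemma 2.1, so that $(I-T)y_s=\frac s{1-s}(y-y_s)$. Accretivity of $I-T$ gives $\limsup_n\langle y-y_s,j(x_n-y_s)\rangle\le0$. Let $s\to0$ and use (2.1). ∎

Suppose now that $\{a_n\}$ is relatively compact, and let $D$ be its closed convex hull, a compact set. We regard any sequence as a step function, as in (1.3), extended by its first term for negative times. Given indices $n_i\to\infty$, write
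$$a^i(s)=a(\tau_{n_i}+s),\qquad x^i(s)=x(\tau_{n_i}+s).$$
The functions $s\mapsto\int_0^sa^i$ are equi-Lipschitz, and their values at $s$ lie in $sD$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit is Lipschitz, so it is the integral of its derivative, because $E$ is reflexive. Thus, along a subsequence, there is a measurable $b:\mathbb R\to D$ such that
$$\int_Ia^i\to\int_Ib\quad\text{in norm, for every bounded interval }I. \tag{3.6}$$

**Lemma 3.3.** *Let $\{a_n\}$ be relatively compact, let $\{x_n\}$ be admissible, and assume (3.6). For every compact interval $I$ and every continuous $\zeta:I\to\Theta$,*
$$\int_Ie^{2s}\big\langle a^i(s)-b(s),\,j(x^i(s)-\zeta(s))\big\rangle\,ds\to0.$$

*Proof.* Approximate $\zeta$ and $e^{2s}$ uniformly by step functions. By (2.1), it suffices to prove that, for each compact interval $I$ and each $z\in\Theta$,
$$\int_I\langle a^i-b,j(x^i-z)\rangle\,ds\to0. \tag{3.7}$$

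Call a real sequence $\phi$ *tame* if, for some $V$,
$$\sum_{l=n}^{m-1}|\phi_{l+1}-\phi_l|\le V(1+\tau_m-\tau_n)\qquad(n<m).$$
Tame sequences form a vector space. For $z'\in\Theta$, the sequence $\|x_n-z'\|^2$ is bounded, and by (3.3) its increments are bounded above by $C\alpha_n$. Hence it is tame.

Let $G$ be the set of $g\in E$ such that, for every $\varepsilon>0$, some tame $\phi$ satisfies
$$\limsup_n|\langle g,j(x_n-z)\rangle-\phi_n|<\varepsilon. \tag{3.8}$$
This is a closed subspace of $E$. We claim that $G=E$.

If $g\in Z$, then $P(z\pm g)=z$ by (2.2). So $\langle g,j(x_n-z)\rangle\to0$ by (3.4), and $Z\subset G$.

If $z_1,z_2\in\Theta$ and $0<r<1$, put $z_l^r=z+r(z_l-z)\in\Theta$. By (2.1),
$$\frac{\|x_n-z_2^r\|^2-\|x_n-z_1^r\|^2}{2r}\longrightarrow\langle z_1-z_2,j(x_n-z)\rangle\qquad(r\to0),$$
uniformly in $n$. The left side is tame for each $r$, so $\Theta-\Theta\subset G$. Lemma 2.4 now proves the claim.

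Fix $\varepsilon>0$ and an $\varepsilon$-net $g_1,\dots,g_d$ of $D-D$. Choose tame sequences $\phi^1,\dots,\phi^d$ satisfying (3.8) for these vectors. For large $i$, all $g\in D-D$ and all $s,s'\in I$,
$$\big|\langle g,j(x^i(s)-z)-j(x^i(s')-z)\rangle\big|\le C\varepsilon+\sum_{l=1}^d\big|\phi^l(\tau_{n_i}+s)-\phi^l(\tau_{n_i}+s')\big|,$$
with $C$ independent of $\varepsilon$. The sum of the variations on $I$ of the functions $\phi^l(\tau_{n_i}+\cdot)$ is bounded by a number $V'$ independent of $i$.

Divide $I$ into $N$ equal intervals, and on each one freeze $j(x^i-z)$ at the left endpoint. The resulting integral tends to $0$ by (3.6). Freezing changes the integral in (3.7) by at most $C\varepsilon|I|+V'|I|/N$. Let $i\to\infty$, then $N\to\infty$, and finally $\varepsilon\to0$. ∎

**Theorem 3.4.** *Assume (C1)–(C4), and let $\{a_n\}$ be relatively compact. Then the sequence $\{x_n\}$ generated by (1.2) is relatively compact, and its cluster points lie in $\Theta$. Moreover, $\|x_n-\xi_n\|\to0$, where $\{\xi_n\}$ is given by (1.4) with any starting point.*

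*Proof.* Let $n_i\to\infty$, and pass to a subsequence satisfying (3.6). It suffices to show that, along this subsequence, all admissible sequences converge to one and the same point of $\Theta$. So let $\{x_n\}$ be any admissible sequence.

Fix $\zeta_0\in\Theta$ and $\sigma>0$. Divide $[-\sigma,0]$ into consecutive intervals $I_0,\dots,I_{N-1}$ of length $h\le1$, and let $b_r$ be the mean of $b$ over $I_r$. Define
$$\zeta_{r+1}=P\big((1-h)\zeta_r+hb_r\big),\qquad\nu_r=b_r-\zeta_r-\frac{\zeta_{r+1}-\zeta_r}h. \tag{3.9}$$
Let $R=\max_{y\in D}\|y-\zeta_0\|$. Nonexpansiveness of $P$ gives
$$\|\zeta_r-\zeta_0\|\le R,\qquad\|\zeta_{r+1}-\zeta_r\|\le2Rh,\qquad\|\nu_r\|\le4R.$$
Since $P(\zeta_{r+1}+h\nu_r)=\zeta_{r+1}$, condition (3.4) yields
$$\limsup_n\,\langle\nu_r,j(x_n-\zeta_{r+1})\rangle\le0. \tag{3.10}$$
Let $\zeta:[-\sigma,0]\to\Theta$ be the piecewise affine path with $\zeta(-\sigma+rh)=\zeta_r$. It is $2R$-Lipschitz. In the rest of the proof, $C$ and $\omega$ do not depend on $\sigma$ or $h$.

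For those $n$ with $s_n:=\tau_n-\tau_{n_i}\in[-\sigma,0]$, put $d_n=\|x_n-\zeta(s_n)\|^2$. For $n<n_i$, apply (3.3) with $z=\zeta(s_{n+1})$, and then (2.1). This gives
$$\begin{aligned}d_{n+1}&\le d_n+2\big\langle\alpha_n(a_n-x_n)-\zeta(s_{n+1})+\zeta(s_n),\,j(x_n-\zeta(s_n))\big\rangle+o(\alpha_n)\\&=(1-2\alpha_n)d_n+2\int_{s_n}^{s_{n+1}}\langle a^i-\zeta-\dot\zeta,\,j(x^i-\zeta)\rangle\,ds+o(\alpha_n),\end{aligned}$$
uniformly in these $n$ as $i\to\infty$. Multiply by $e^{2s_{n+1}}$, use $e^{2\alpha_n}(1-2\alpha_n)\le1$, and sum. Lemma 3.3 allows us to replace $a^i$ by $b$, and we obtain
$$\limsup_i\|x_{n_i}-\zeta_N\|^2\le Ce^{-2\sigma}+2\limsup_i\int_{-\sigma}^0e^{2s}\langle b-\zeta-\dot\zeta,\,j(x^i-\zeta)\rangle\,ds.$$

On $I_r$ we have $b-\zeta-\dot\zeta=(b-b_r)+(\zeta_r-\zeta)+\nu_r$, and $\zeta$ is within $2Rh$ of both $\zeta_r$ and $\zeta_{r+1}$. By (2.1) and (3.10),
$$\limsup_i\|x_{n_i}-\zeta_N\|^2\le C\Big(e^{-2\sigma}+\sum_r\int_{I_r}\|b-b_r\|\,ds+h+\omega(2Rh)\Big). \tag{3.11}$$
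For fixed $\sigma$, the sum tends to $0$ with $h$. This is clear for continuous $b$, and it follows in general by density in $L^1$. So the right side of (3.11) can be made arbitrarily small, by choosing first $\sigma$ and then $h$.

The point $\zeta_N$ belongs to $\Theta$ and does not depend on the admissible sequence. Hence $\{x_{n_i}\}$ is Cauchy, its limit lies in $\Theta$, and any two admissible sequences have the same limit along $\{n_i\}$. ∎

**Theorem 3.5.** *Assume (C1)–(C4), let $\{a_n\}$ be relatively compact, and let $p\in E$. The sequence generated by (1.2) converges strongly to $p$ if and only if $Pm_n^\delta\to p$ for every $\delta>0$.*

*Proof.* Suppose that $Pm_n^\delta\to p$ for every $\delta$. Then $p\in\Theta$, and we repeat the preceding proof with $\zeta_0=p$. By (3.6) and $\alpha_n\to0$, each $b_r$ is a cluster point of $\{m_n^h\}$. Thus $Pb_r=p$. Since $P$ is sunny, (3.9) gives $\zeta_r=p$ for all $r$, and (3.11) shows that $x_{n_i}\to p$. Every subsequence of $\{x_n\}$ therefore has a further subsequence converging to $p$, so $x_n\to p$.

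Conversely, let $x_n\to p$. Then $p\in\Theta$. For $z\in\Theta$, (3.3) and (2.1) give
$$\|x_{l+1}-z\|^2-\|x_l-z\|^2\le2\alpha_l\langle a_l-p,j(p-z)\rangle+o(\alpha_l).$$
Sum over the indices $l$ with $\tau_n\le\tau_l<\tau_n+\delta$. The left side tends to $0$, so
$$\limsup_n\,\langle m_n^\delta-p,j(z-p)\rangle\le0.$$
By (2.2), every cluster point $m$ of $\{m_n^\delta\}$ satisfies $Pm=p$. This sequence lies in the compact set $D$, and so $Pm_n^\delta\to p$. ∎

**Corollary 3.6.** *Fix weights satisfying (C3) and relatively compact anchors. The iteration (1.2) converges strongly for all $A,B$ with $\Theta\neq\emptyset$ and all choices satisfying (C1), (C2), (C4) if and only if $\mathcal M_n(a)$ converges to some $\bar a$. In that case $x_n\to P\bar a$.*

*Proof.* For $A=B=0$, $\theta_n=0$ and $x_1=0$, we have $x_n=\mathcal M_n(a)$ and $P=I$. This proves necessity. If $\mathcal M_n(a)\to\bar a$, Theorem 3.5 applied to this special problem gives $m_n^\delta\to\bar a$ for all $\delta$. Now apply Theorem 3.5 to the general problem. ∎

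The case $a_n\to\bar a$ contains the statements of [1, Theorems 3.2 and 3.3].

We turn to anchors that are only bounded, and add the following condition.

- **(C5)** $|1/\alpha_{n+1}-1/\alpha_n|\le\kappa$ for some $\kappa>0$ and all $n$.

It holds for $\alpha_n=(n+1)^{-r}$ with $0<r\le1$. It implies $1/\alpha_n=O(n)$ and
$$|\alpha_n/\alpha_i-1|\le\kappa|i-n|\alpha_n. \tag{3.12}$$
By *blocks* we mean integer intervals $I_k=[n_k,n_{k+1})$ with $n_1<n_2<\cdots$. We write $L_k=n_{k+1}-n_k$ and $\gamma_k=L_k\alpha_{n_k}$.

**Lemma 3.7.** *Assume (C5). Let $\{x_n\}$ and $\{x_n'\}$ be generated without inertia, with the same $S_n,\alpha_n$, from bounded anchors $\{a_n\}$ and $\{a_n'\}$. Put $d_n=x_n-x_n'$. Suppose that $\gamma_k\to0$, that $\max_{n\in I_k}\|d_n-d_{n_k}\|\to0$, and that*
$$\frac1{L_k}\sum_{n\in I_k}(a_n-a_n')\to0. \tag{3.13}$$
*Then $d_n\to0$.*

*Proof.* By nonexpansiveness and (2.1),
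$$\|d_{n+1}\|^2\le\|d_n\|^2+2\alpha_n\langle a_n-a_n'-d_n,j(d_n)\rangle+o(\alpha_n).$$
For $n\in I_k$, replace $\alpha_n$ and $d_n$ in the middle term by $\alpha_{n_k}$ and $d_{n_k}$. By (3.12) and (2.1), the error is $o(\alpha_{n_k})$, uniformly on the block. Summing and using (3.13), we get
$$\|d_{n_{k+1}}\|^2\le(1-2\gamma_k)\|d_{n_k}\|^2+o(\gamma_k).$$
Also $\sum\gamma_k=\infty$, by (3.12) and (C3). Lemma 2.2 gives $d_{n_k}\to0$, and hence $d_n\to0$. ∎

**Theorem 3.8.** *Assume (C1)–(C5). Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.2), with the same $S_n,\alpha_n$, from bounded anchors satisfying (3.13) on blocks with*
$$L_k^2\,\alpha_{n_k}\to0.$$
*Then $\|x_n-x_n'\|\to0$. In particular, if the means of $\{a_n\}$ over such blocks converge to $\bar a$, then $x_n\to P\bar a$.*

*Proof.* Put $M_k=\lceil L_k\alpha_{n_k}^{-1/2}\rceil$. Then $L_k^2/M_k\to0$ and $(M_k+L_k)\alpha_{n_k}\to0$. In particular, $M_k=o(n_k)$. By (3.5) and (3.12), the oscillations of both sequences on $I_k$ tend to $0$, so Lemma 3.7 applies. For the last claim, take $a_n'=\bar a$ and use Theorem 3.5. ∎

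The next result shows that this block length is sharp. It also shows that compactness cannot be dropped from Corollary 3.6.

**Theorem 3.9.** *Let $\{\alpha_n\}$ satisfy (C3) and (C5), and let $\varepsilon>0$. In the Hilbert space $\ell_2$ there are a linear $\frac12$-inverse strongly monotone operator $A$, anchors with $\|a_n\|\le1$, and blocks such that*
$$\limsup_kL_k^2\alpha_{n_k}\le\varepsilon,\qquad\sum_{n\in I_k}a_n=0\ \text{ for all }k,\qquad\mathcal M_n(a)\to0,$$
*but (1.2) does not converge strongly for $B=0$, $\mu_n=\frac89$, $\lambda_n=\beta_n=\frac34$, $\theta_n=0$ and $x_1=0$.*

*Proof.* Regard complex $\ell_2$, with unit vectors $\mathbf e_r$, as a real Hilbert space. For indices $N_1<N_2<\cdots$, put
$$\ell_r=\big\lceil(\varepsilon/(2\alpha_{N_r}))^{1/2}\big\rceil,\qquad\varphi_r=2\pi/\ell_r.$$
Let $M_r$ be the largest multiple of $\ell_r$ not exceeding $1/(2\kappa\alpha_{N_r})$. Choose the $N_r$ so large and so far apart that $\ell_r\ge5$, $M_r>0$, and the intervals $J_r=[N_r,N_r+M_r)$ are disjoint. Then $M_r\alpha_{N_r}\to1/(2\kappa)$, and (3.12) gives $\frac23\le\alpha_n/\alpha_{N_r}\le2$ on $J_r$.

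Let $U$ be the unitary operator with $U\mathbf e_r=e^{2\mathrm i\varphi_r}\mathbf e_r$, and let $A=I-U$. Then $A$ is $\frac12$-inverse strongly monotone, (C1) holds with $\bar\mu=1$, $\Theta=\{0\}$, and $S_n=(I+U)/2$. Define
$$a_n=e^{\mathrm i(n-N_r)\varphi_r}\mathbf e_r\quad(n\in J_r),\qquad a_n=0\quad\text{for all other }n.$$
Cut each $J_r$ into blocks of length $\ell_r$, and let every other index form a block by itself. The anchors sum to zero on each block, and $\limsup L_k^2\alpha_{n_k}\le\varepsilon$. The oscillation of $\mathcal M_n(a)$ on $I_k$ is $O(\gamma_k)$, and $\gamma_k\to0$. So Lemma 3.7, applied to the zero operators with $a_n'=0$, gives $\mathcal M_n(a)\to0$.

On the $r$-th coordinate, $S_n$ is multiplication by $e^{\mathrm i\varphi_r}\cos\varphi_r$. For $N_r\le n\le N_r+M_r$, that coordinate of $x_n$ is therefore $e^{\mathrm i(n-N_r)\varphi_r}c_n$, where
$$c_{N_r}=0,\qquad c_{n+1}=\big((1-\alpha_n)c_n+\alpha_n\big)\cos\varphi_r.$$
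Consequently,
$$\|x_{N_r+M_r}\|\ge(\cos\varphi_r)^{M_r}\Big(1-\prod_{n\in J_r}(1-\alpha_n)\Big).$$
The lower limit of the right side is at least $e^{-2\pi^2/(\kappa\varepsilon)}\big(1-e^{-1/(3\kappa)}\big)>0$. By Lemma 3.2, the only possible strong limit of $\{x_n\}$ is $0$. Hence $\{x_n\}$ does not converge strongly. ∎

## 4. Applications

### 4.1. Variational inequality problem

Let $Q$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $\rho$-inverse strongly monotone. Take $B$ to be the normal cone operator of $Q$. Then $J^B_\mu$ is the metric projection onto $Q$,
$$\Theta=\{x\in Q:\langle Ax,y-x\rangle\ge0\text{ for all }y\in Q\},$$
and $P$ is the metric projection onto $\Theta$. Theorem 3.5 gives the following.

**Theorem 4.1.** *Let $\Theta\ne\emptyset$, assume (C1)–(C4) with $\bar\mu=2\rho$, and let the anchors be relatively compact. Then $x_n\to p$ if and only if, for every $\delta>0$, the solution of the variational inequality nearest to $m_n^\delta$ tends to $p$.*

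The problem in Theorem 3.9 is of this type, with $Q=H$. So the block length in Theorem 3.8 cannot be improved for variational inequalities.

### 4.2. Convex minimization problem

Let $F:H\to\mathbb R$ be convex with $(1/\rho)$-Lipschitz gradient, and let $G$ be proper, convex and lower semicontinuous. Take $A=\nabla F$ and $B=\partial G$, and suppose that $\Theta=\operatorname{argmin}(F+G)$ is nonempty. By the Baillon–Haddad theorem (see [3]), $I-2\rho\nabla F$ is nonexpansive. Here neither compactness nor short blocks are needed.

**Theorem 4.2.** *In this setting, assume (C1)–(C5) with $\bar\mu=2\rho$. If $\{a_n\}$ is bounded and $\mathcal M_n(a)\to\bar a$, then $x_n\to P\bar a$.*

*Proof.* We start from the standard descent estimates. Put $\Psi=F+G-\min(F+G)$ and fix $z\in\Theta$. For $q\in H$, $\mu\in[\underline\mu,2\rho]$ and $t\in[\underline t,\bar t]$, write
$$\tilde q=K_\mu q,\qquad d=\tilde q-q,\qquad q^+=q+td.$$
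We have $-d/\mu-\nabla F(q)\in\partial G(\tilde q)$ and $F(q+h)\le F(q)+\langle\nabla F(q),h\rangle+\|h\|^2/(2\rho)$. Together with convexity, these give
$$\Psi(q^+)\le\Psi(q)-\frac{t(1-t)}{2\rho}\|d\|^2, \tag{4.1}$$
$$\Psi(\tilde q)\le\frac1{2\mu}\big(\|q-z\|^2-\|\tilde q-z\|^2\big)+\frac1{2\rho}\|d\|^2.$$
Moreover,
$$\|q-z\|^2-\|q^+-z\|^2=t\big(\|q-z\|^2-\|\tilde q-z\|^2\big)+t(1-t)\|d\|^2,$$
and both terms on the right are nonnegative. Hence
$$\Psi(\tilde q)\le C\big(\|q-z\|^2-\|q^+-z\|^2\big). \tag{4.2}$$

For $1\le M<n$, let $q_{n-M}=Tx_{n-M}$, $q_{i+1}=S_iq_i$ and $\tilde q_i=K_{\mu_i}q_i$. By (4.2), $\Psi(q_{n-M})\le C$ and $\sum_i\Psi(\tilde q_i)\le C$. Convexity gives
$$\Psi(q_{i+1})\le(1-\underline t)\Psi(q_i)+\Psi(\tilde q_i),$$
so $\sum_i\Psi(q_i)\le C$. By (4.1), $\Psi(q_i)$ is nonincreasing, and therefore $\Psi(q_n)\le C/M$. Using (4.1) again, $\sum_{i\ge n}\|q_{i+1}-q_i\|^2\le C/M$. The Cauchy–Schwarz inequality and the comparison used in Lemma 3.2 now yield
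$$\max_{0\le l\le L}\|x_{n+l}-x_n\|\le C\Big(\sqrt{L/M}+\|x_{n-M}-Tx_{n-M}\|+\sum_{i=n-M}^{n+L}\alpha_i\Big). \tag{4.3}$$

Next we choose blocks. Let $w_n=\mathcal M_n(a)$ and $\eta_n=\sup_{i\ge n}\|w_i-\bar a\|$. Put $n_1=1$ and $L_k=1+\lfloor\sqrt{\eta_{n_k}}/\alpha_{n_k}\rfloor$. Then $\sqrt{\eta_{n_k}}\le\gamma_k\to0$, and
$$\sum_{i\in I_k}\alpha_i(a_i-\bar a)=w_{n_{k+1}}-w_{n_k}+\sum_{i\in I_k}\alpha_i(w_i-\bar a)=O(\gamma_k^2).$$
By (3.12), condition (3.13) holds with $a_n'=\bar a$.

Take $M_k=\lceil(L_k/\alpha_{n_k})^{1/2}\rceil$. Then $L_k/M_k\to0$, $M_k\alpha_{n_k}\to0$ and $n_k-M_k\to\infty$. By (4.3), (3.12) and Lemma 3.2, the oscillation of $\{x_n\}$ on $I_k$ tends to $0$. The sequence with constant anchor $\bar a$ converges to $P\bar a$, so Lemma 3.7 completes the proof. ∎

### 4.3. Ergodic anchors

**Theorem 4.3.** *Let $\alpha_n=1/(n+1)$, and let $\{a_n\}$ be a stationary ergodic sequence of Bochner integrable random vectors in $E$. If (C1)–(C4) hold almost surely, then $x_n\to P(\mathbb Ea_1)$ almost surely.*

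*Proof.* For each $l\ge1$, choose a Borel map $\chi_l:E\to E$ with finite range and $\mathbb E\|a_1-\chi_l(a_1)\|\le1/l$. By Birkhoff's ergodic theorem, almost surely the Cesàro means of $\|a_n\|$, $\chi_l(a_n)$ and $\|a_n-\chi_l(a_n)\|$ converge to their expectations, for all $l$.

By Corollary 3.6, the iteration with anchors $\chi_l(a_n)$ and no inertia converges to $P(\mathbb E\chi_l(a_1))$. This point is within $1/l$ of $P(\mathbb Ea_1)$. Thus (3.2) gives $\limsup\|x_n-P(\mathbb Ea_1)\|\le2/l$ for every $l$. ∎

### 4.4. Examples

**Example 4.4.** The local means in Theorem 3.5 cannot be replaced by the weighted means. Let $E=\mathbb R$, $A=0$, and let $B$ be the normal cone operator of $\Theta=(-\infty,0]$. Take $a_n=1+c\sin2\tau_n$ with $c>0$. Then
$$m_n^\delta=1+c\,\frac{\sin\delta}\delta\sin(2\tau_n+\delta)+o(1).$$
By Theorem 3.5, $\{x_n\}$ converges if and only if $c\le1$.

On the other hand, $w(s)=1+\frac c5(\sin2s-2\cos2s)$ solves $\dot w+w=1+c\sin2s$, and Lemma 2.2 gives $\mathcal M_n(a)-w(\tau_n)\to0$. So for $c\le1$ the iterates converge although the weighted means do not. For $1<c<\sqrt5$ the iterates diverge although $P\mathcal M_n(a)=0$ for all large $n$.

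**Example 4.5.** Averaging can fail for a nonsmooth norm, even in the plane. Give $\mathbb R^2$ the maximum norm, and consider the nonexpansive mapping $U(x',x'')=\max\{x',x''\}(1,1)$. Take
$$A=I-U,\quad B=0,\quad\mu_n=1,\quad t_n=\tfrac12,\quad\alpha_n=\tfrac1{n+1},\quad\theta_n=0,\quad x_1=0.$$
The anchors $a_n=0$ give $x_n=0$. The anchors $a_n=(-1)^n(1,-1)$ also have local means tending to $0$. For them, induction gives
$$x_{n+1}=c_{n+1}(1,1)+\tfrac12(-1)^n\alpha_nr_n(1,-1),$$
where $r_1=1$, $r_{n+1}=1-r_n/2$, $c_1=0$ and $c_{n+1}=(1-\alpha_n)c_n+\alpha_nr_n/2$. Since $r_n\to\frac23$, we get $x_n\to(\frac13,\frac13)\neq0$.
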